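# A Short Proof of the Existence of Short Admissible Pivot Sequences in LP and LCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fukuda, Lüthi and Namiki proved that if a fully nondegenerate linear program (LP) has an optimal solution, then $|B^*\setminus B|$ admissible pivots lead from any basis $B$ to the unique optimal basis $B^*$. They proved the analogous theorem for linear complementarity problems (LCPs) that are sufficient, nondegenerate and weakly feasible. We give short, self-contained proofs of both theorems, including the existence and uniqueness of $B^*$. The proofs use no duality theorem and no finiteness result for a pivot algorithm. The method also shows that the LCP theorem needs only row sufficiency in place of sufficiency. For a sufficient, weakly feasible LCP of order $n$, degenerate or not, it shows that at most $n$ admissible transformations lead from any complementary basis to some feasible one.

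*Key words:* pivot algorithms, admissible pivots, linear programming, linear complementarity, sufficient matrices.

## 1. INTRODUCTION

Take a linear program

$$\text{maximize } c^Tx \quad\text{subject to } Ax\le b$$

and one of its bases. The number of pivots needed to reach an optimal basis depends on which pivots are allowed. For simplex pivots, this number is tied to the diameter of polyhedra. *Admissible* pivots, which the criss-cross method uses, are subject only to sign conditions, and for them the following question has a sharp answer.

*Question:* How many admissible pivots are needed to go from a given basis $B$ to an optimal basis $B^*$?

At least $|B^*\setminus B|$ pivots are necessary. Fukuda, Lüthi and Namiki (1997), hereafter FLN, showed that this many suffice when the LP is fully nondegenerate. They obtained this from a theorem on sufficient, nondegenerate, weakly feasible LCPs. The P-matrix case goes back to Stickney and Watson (1978); see Foniok *et al.* (2009, Lemma 3.2). Fukuda and Terlaky (1997) discuss the LP result in their survey, and Fukuda and Terlaky (2000) give a linear bound for possibly degenerate LPs. Forsgren and Wang (2019) construct short sequences of pivots that are not required to be admissible.

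The proof of FLN has several layers. The existence of $B^*$ comes from the LCP duality theorem, which Fukuda and Terlaky (1992) prove through the finiteness of the criss-cross method. The sign structure of sufficient dictionaries is quoted from the literature. A smaller LCP is then formed, shown to inherit the three hypotheses, and shown not to be in a terminal state. Finally, the LP is treated as a special LCP. One could obtain solvability instead from the quadratic programming argument of Cottle *et al.* (1989). That route needs the Frank–Wolfe theorem, the Karush–Kuhn–Tucker conditions, and a further step from a solution to a basis.

Our proofs work directly with the equations of a dictionary. For LP, the pivot is found by adding the entries of one matrix by rows and by columns. For LCP, one lemma says that a weakly feasible point supplies an admissible transformation in every infeasible row. We use this lemma first to show that $B^*$ exists and then to walk to it. Because a suitable point is always at hand, inconsistent dictionaries never arise, and neither do the cases they cause in the criss-cross analysis. Because we never leave the original matrix, no inheritance has to be checked.

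Several ingredients are borrowed.

- The plan of reducing $|B^*\setminus B|$ at every step is that of FLN, and our Lemma 2 is the computation behind their Proposition 9.
- The LP identity is the familiar orthogonality of primal and dual solutions.
- Lemma 3 reproves a known sign pattern (Cottle *et al.*, 1989, 1992).
- Lemma 4 ends by comparing two bases that each have one wrong sign, as in finiteness proofs for least-index rules (Murty, 1974; Fukuda and Terlaky, 1992). See Fukuda and Matsui (1989) for inductive proofs in LP.
- Moving a feasible point toward a basic solution is a known device in LP; see Fukuda and Terlaky (2000) and Sanità (2026, Lemma 5).

Our contribution is the way these are combined, which lets the short Lemma 4 replace the duality theorem. Section 2 contains the complete proofs. Section 3, which they do not depend on, weakens the hypotheses of the LCP theorem.

## 2. MAIN RESULTS

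We keep the setting and definitions of FLN.

### 2.1. Matrix notation

Let $E$ be a finite set with a distinguished element $g$. Let $A$ be a real matrix with $m$ independent rows and with columns indexed by $E$. Its null space is $N(A)$ and its row space is $R(A)$. We abbreviate adding an element to a set, or deleting one, by $+$ and $-$.

A *basis* is a set $B$ of $m$ indices whose columns are independent. Our bases never contain $g$. With $N=E\setminus B$, the *dictionary* of $B$ is $D=(d_{ij})=-(A_{\cdot B})^{-1}A_{\cdot N}$. It satisfies

$$x\in N(A)\iff x_i=\sum_{j\in N}d_{ij}x_j\quad\text{for all } i\in B, \tag{1}$$

$$w\in R(A)\iff w_j=-\sum_{i\in B}w_id_{ij}\quad\text{for all } j\in N. \tag{2}$$

If $d_{rs}\ne0$, the *pivot* on $(r,s)$ passes to the basis $B-r+s$.

A *point* is a vector $x\in N(A)$ with $x_g=1$. The *basic solution* $x^B$ is the point that vanishes on $N-g$. Thus $x^B_i=d_{ig}$ for $i\in B$.

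### 2.2. Linear programming case

Fix $f\in E-g$. The LP is to maximize $x_f$ over the points $x$ with $x_j\ge0$ for all $j\ne f,g$. An *LP basis* is a basis containing $f$. As in FLN, we assume that one is given.

An LP basis is *optimal* if $d_{ig}\ge0$ for all $i\in B-f$ and $d_{fj}\le0$ for all $j\in N-g$. The LP is *fully nondegenerate* if these entries are nonzero for every LP basis. A pivot on $(r,s)$, with $r\in B-f$ and $s\in N-g$, is *admissible* if

$$\text{(I)}\quad d_{rg}<0<d_{rs}\qquad\text{or}\qquad\text{(II)}\quad d_{fs}>0>d_{rs}.$$

**Theorem 1** (FLN, Theorem 5). *A fully nondegenerate LP with an optimal solution has exactly one optimal basis $B^*$. From every LP basis $B$, some sequence of $|B^*\setminus B|$ admissible pivots leads to $B^*$.*

*Proof.* We first recall the textbook reason why an optimal basis exists. Choose an optimal solution $x^*$ for which $T=\{j\ne f,g: x^*_j>0\}$ is minimal. Suppose a nonzero $z\in N(A)$ is supported on $T+f$. Then $x^*\pm\varepsilon z$ is feasible for small $\varepsilon$, so $z_f=0$, and moving along $z$ or $-z$ shrinks $T$, a contradiction. Hence $T+f$ extends, by elements of the given LP basis, to an LP basis $B^*$ with basic solution $x^*$. Call its dictionary $D^*$. By nondegeneracy $x^*$ is positive on $B^*-f$, so each nonbasic variable other than $x_g$ can be raised slightly without losing feasibility. Therefore $d^*_{fj}\le0$ for all $j\notin B^*+g$, and $B^*$ is optimal.

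Now let $B\ne B^*$ be an LP basis with dictionary $D$. Put $R=B\setminus B^*$ and $S=B^*\setminus B$. By nondegeneracy, $y_r:=-d^*_{fr}>0$ for $r\in R$ and $x^*_s>0$ for $s\in S$. For such $r$ and $s$,

$$d_{rg}=-\sum_{j\in S}d_{rj}x^*_j,\qquad d_{fs}=-\sum_{i\in R}y_id_{is}.$$

The first equation is row $r$ of $D$ evaluated at $x^*$. The second is row $f$ of $D^*$ evaluated at the vector $z\in N(A)$ with $z_s=1$ and $z_{N-s}=0$.

Thus the $R\times S$ matrix with entries $y_rd_{rs}x^*_s$ has row sums $-y_rd_{rg}$ and column sums $-d_{fs}x^*_s$. None of these sums is zero. The row sums and the column sums have the same total, so some row sum is positive or some column sum is negative. A row with positive sum has a positive entry, which is a pivot of type I. A column with negative sum has a negative entry, which is a pivot of type II.

In both cases $B$ is not optimal, so $B^*$ is unique. The pivot lies in $R\times S$, so it lowers $|B^*\setminus B|$ by one. Repeating it proves the theorem. ∎

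### 2.3. LCP case

Let $m=n$, and let $E-g$ consist of $n$ disjoint pairs $\{i,\bar i\}$, with $\bar{\bar i}=i$. The LCP asks for a point $x\ge0$ with $x_ix_{\bar i}=0$ for every pair. It is *weakly feasible* if some point is nonnegative.

An *LCP basis* is a basis with one element from each pair. As in FLN, we assume that one is given, and from now on "basis" means LCP basis. A basis $B$ is *feasible* if $x^B\ge0$. The LCP is *nondegenerate* if $x^B_i\neq0$ for every basis $B$ and every $i\in B$. The LCP is

- *column sufficient* if no $z\in N(A)$ with $z_g=0$ has all products $z_iz_{\bar i}$ nonpositive and at least one negative;
- *row sufficient* if no $w\in R(A)$ has all products $w_iw_{\bar i}$ nonnegative and at least one positive;
- *sufficient* if it is both.

Let $r\in B$ satisfy $d_{rg}<0$. There are two types of *admissible transformation*.

- **Type I.** If $d_{r\bar r}>0$, pivot on $(r,\bar r)$.
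- **Type II.** If $d_{r\bar r}=0$ and $s\in B$ satisfies $d_{r\bar s}>0>d_{s\bar r}$, pivot on $(r,\bar s)$ and then on $(s,\bar r)$.

In type II the first pivot leaves the entry $(s,\bar r)$ unchanged, so the second is possible. We say that type I *exchanges* $r$, and type II exchanges $r$ and $s$. Each exchanged element is replaced by its partner, and the number of pivots equals the number of exchanged elements.

We use each half of sufficiency in one lemma.

**Lemma 2.** *Let $B$ and $C$ be bases of a column sufficient LCP. If the products $x^B_ix^C_{\bar i}$, $i\in B\setminus C$, are all nonnegative, then they are all zero.*

*Proof.* The vector $z=x^B-x^C$ lies in $N(A)$ and has $z_g=0$. The product $z_iz_{\bar i}$ equals $0$ for $i\in B\cap C$, and equals $-x^B_ix^C_{\bar i}$ for $i\in B\setminus C$. Apply column sufficiency. ∎

**Lemma 3.** *Let $B$ be a basis of a row sufficient LCP, and let $x$ be a point that is nonnegative outside $B$. Let $r\in B$ satisfy $x^B_r<0\le x_r$. Then some admissible transformation at $B$ exchanges either $r$ alone, or $r$ and an element $s$ with $x_{\bar s}>0$.*

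*Proof.* By (1),

$$\sum_{s\in B}d_{r\bar s}x_{\bar s}=x_r-d_{rg}>0,$$

so some $s\in B$ has $d_{r\bar s}>0$ and $x_{\bar s}>0$. If $d_{r\bar r}>0$, use type I.

Otherwise $d_{r\bar r}\le0$ and $s\ne r$. For $t>0$, take $w\in R(A)$ with $w_r=t$, $w_s=-1$, and $w=0$ on the rest of $B$. By (2), its only products that can be nonzero are

$$w_sw_{\bar s}=t\,d_{r\bar s}-d_{s\bar s},\qquad w_rw_{\bar r}=t\,(d_{s\bar r}-t\,d_{r\bar r}).$$

For all large $t$ the first is positive, so row sufficiency makes the second negative. Hence $d_{s\bar r}<t\,d_{r\bar r}\le0$ for all large $t$. This forces $d_{r\bar r}=0$ and $d_{s\bar r}<0$, so type II applies. ∎

These two lemmas already yield a feasible basis.

**Lemma 4.** *A sufficient, weakly feasible LCP has a feasible basis.*

*Proof.* For a subset $F$ of a basis, let $P_F$ be the set of points $x$ with

$$x_{\bar i}=0\quad(i\in F),\qquad x_j\ge0\quad(j\notin F).$$

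We show that if $P_F\ne\emptyset$, then $x^C\in P_F$ for some basis $C\supseteq F$. The lemma is the case $F=\emptyset$. Suppose the claim is false, and let $F$ be a maximal counterexample.

*The step.* Let $B\supseteq F$ be a basis. Since $x^B\notin P_F$, it has a negative coordinate outside $F$. Move in a straight line from a point of $P_F$ toward $x^B$, and stop at the last point $x$ in $P_F$. Then $x_r=0>x^B_r$ for some $r\in B\setminus F$, and so $x\in P_{F+\bar r}$. Lemma 3 gives an admissible transformation that exchanges $r$. It exchanges no element $s$ of $F$, because $x_{\bar s}=0$ for those. The resulting basis therefore contains $F+\bar r$.

By maximality, there is a basis $C\supseteq F+\bar r$ with $x^C\in P_{F+\bar r}$. Since $x^C\notin P_F$, it has exactly one negative coordinate outside $F$, namely $\bar r$.

Now repeat the argument with $C$ in place of $B$. The step must select $\bar r$. We obtain a basis $C'\supseteq F+r$ such that $x^{C'}$ has exactly one negative coordinate outside $F$, namely $r$.

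For $i\in C\setminus C'$, neither $i$ nor $\bar i$ is in $F$. So the product $x^C_ix^{C'}_{\bar i}$ is positive for $i=\bar r$ and nonnegative for every other $i\in C\setminus C'$. This contradicts Lemma 2. ∎

**Theorem 5** (FLN, Theorem 10). *A sufficient, nondegenerate, weakly feasible LCP has exactly one feasible basis $B^*$. From every basis $B$, some sequence of admissible transformations with exactly $|B^*\setminus B|$ pivots in total leads to $B^*$.*

*Proof.* Lemma 4 gives a feasible basis $B^*$. Let $x^*$ be its basic solution, and let $B\ne B^*$. For $i\in B\setminus B^*$, nondegeneracy gives $x^B_i\ne0$ and $x^*_{\bar i}>0$. By Lemma 2, $x^B_r<0$ for some $r\in B\setminus B^*$. Hence $B$ is not feasible, and $B^*$ is unique.

Apply Lemma 3 with $x=x^*$. If it exchanges a second element $s$, then $x^*_{\bar s}>0$, so $s\notin B^*$. Thus every exchanged element lies outside $B^*$, and $|B^*\setminus B|$ drops by exactly the number of pivots made. Repeating this proves the theorem. ∎

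## 3. WEAKER HYPOTHESES

Theorem 5 has a version without nondegeneracy and a version without column sufficiency.

### 3.1. Degenerate LCPs

FLN handle degeneracy by lexicographic perturbation, at the price of transformations that are only weakly admissible. Lemmas 2–4 do not assume nondegeneracy, so we can keep admissibility and count the steps. The result is an LCP counterpart of the LP bound of Fukuda and Terlaky (2000). The final basis is not prescribed.

**Theorem 6.** *From every basis of a sufficient, weakly feasible LCP with $n$ pairs, some sequence of at most $n$ admissible transformations leads to a feasible basis.*

*Proof.* We prove the following by downward induction on $|F|$. If $F\subseteq B$ and $P_F\ne\emptyset$, then at most $n-|F|$ admissible transformations lead from $B$ to a basis containing $F$ whose basic solution is in $P_F$. The theorem is the case $F=\emptyset$.

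There is nothing to prove if $x^B\in P_F$, and this covers $F=B$. Otherwise apply the step in the proof of Lemma 4, which uses only $F\subseteq B$, $P_F\ne\emptyset$ and $x^B\notin P_F$. It gives $r\in B\setminus F$ with $P_{F+\bar r}\neq\emptyset$, and one transformation to a basis containing $F+\bar r$. By induction, at most $n-|F|-1$ more reach a basis $C\supseteq F+\bar r$ with $x^C\in P_{F+\bar r}$. If $x^C\in P_F$, we are done.

If not, the step applied to $C$ selects $\bar r$ and shows that $P_{F+r}\neq\emptyset$. Discard the sequence found so far. Since $F+r\subseteq B$, induction gives at most $n-|F|-1$ transformations from $B$ to a basis $C'\supseteq F+r$ with $x^{C'}\in P_{F+r}$. Then $x^{C'}\in P_F$, since otherwise $C$ and $C'$ would contradict Lemma 2 as before. ∎

### 3.2. Row sufficient LCPs

**Theorem 7.** *The conclusions of Theorem 5 hold for every row sufficient, nondegenerate, weakly feasible LCP.*

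*Proof.* Column sufficiency entered only through Lemma 2, and under nondegeneracy the products in that lemma are nonzero. So it suffices to rule out bases $B\ne C$ for which

$$\lambda_i:=x^B_i/x^C_{\bar i}>0\quad\text{for all } i\in R:=B\setminus C.$$

We adapt a standard argument for $P_0$-matrices (see Cottle *et al.*, 1992). Evaluating the dictionary of $B$ at $x^C$ gives

$$0=\lambda_ix^C_{\bar i}+\sum_{s\in R}d_{i\bar s}x^C_{\bar s}\qquad(i\in R).$$

Hence the square matrix $(d_{i\bar s})_{i,s\in R}+\operatorname{diag}(\lambda)$ is singular, and it has a left null vector $v\ne0$. Take $w\in R(A)$ equal to $v$ on $R$ and to $0$ on $B\setminus R$. By (2), $w_sw_{\bar s}=\lambda_sv_s^2$ for $s\in R$, and all other products vanish. This contradicts row sufficiency. ∎

Column sufficiency alone is not enough.

**Example 8.** Let $n=2$, with dictionary $x_1=-2x_g+x_{\bar2}$ and $x_2=-x_g+x_{\bar2}$. If $z\in N(A)$ has $z_g=0$ and $z_2z_{\bar2}\le0$, then $z_1=z_2=0$, so the LCP is column sufficient. Taking $x_{\bar2}=2$ and $x_{\bar1}=0$ shows weak feasibility. The only bases are $\{1,2\}$ and $\{1,\bar2\}$, with basic values $(-2,-1)$ and $(-1,1)$. Thus the LCP is nondegenerate and has no feasible basis.

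## 4. CONCLUDING REMARKS

We have derived both theorems of FLN from equations (1) and (2), and the role of each LCP hypothesis is now visible. Weak feasibility provides a point to guide the pivots. Row sufficiency turns that point into an admissible transformation. Column sufficiency compares two bases. Nondegeneracy gives uniqueness and the exact count.

Of the LCP duality theorem, we proved only the consequence needed here, namely Lemma 4. We construct no dual solution for an infeasible problem.

These remain existence proofs and give no polynomial pivot rule. The sequences in Theorems 1, 5 and 7 are chosen with knowledge of $B^*$, and the induction in Theorem 6 may call itself twice at every level.
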